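# The Price of Sorting Along a Fixed Curve: Universal Orderings of the Plane Have Exponent 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much is lost by sorting planar points along an order fixed in advance. One such order underlies the Sierpiński–Knopp Wasserstein distance between persistence diagrams. For the 1-Wasserstein cost, the best constant with which a scalar code controls the sorted assignment is the length of the sorted path. The loss is therefore the competitive ratio of the universal traveling salesman problem.

We prove that every linear order on the $N\times N$ grid has ratio at least $(\log N)^{2/3}/(\log\log N)^{O(1)}$. The published exponents were $1/6$ on the grid and $1/2$ on the continuous square. An explicit order shows that $2/3$ cannot be increased. The proof turns the backtracks of the order into discounts on a transport cost, and tracks the area enclosed by a chain of Kantorovich potentials across scales.

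## 1 Introduction

Comparing persistence diagrams requires planar assignments, which are expensive to compute repeatedly. Tchitchek and Tierny (2026) replace them by sorting. They encode the persistence triangle with the first-hit selector $\iota$ of the Sierpiński–Knopp (SK) curve and match points of equal rank. Their control of $W_2$ rests on the inequality $\|x-y\|^2\le 2|\iota(x)-\iota(y)|$.

They ask for similar surrogates of the more outlier-robust distances $W_p$, $1\le p<2$, and for constructions suited to data that are not known beforehand. At $p=1$ no inequality of this kind holds on the whole triangle, so the constant must depend on the data. The natural question is how well one order, chosen without seeing the data, can compete with the best order for those data.

This paper answers that question up to powers of $\log\log N$. The main result is a lower bound for all linear orders, with no continuity or hierarchical structure assumed.

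### 1.1 Related work

Earlier work falls into two groups: *(i)* universal orderings, and *(ii)* area and convexity arguments.

**(i) Universal orderings.** Platzman and Bartholdi (1989) showed that the SK order visits any $n$ points within a factor $O(\log n)$ of the shortest path. Bertsimas and Grigni (1989) proved that this analysis is tight, and conjectured that no order does better. Eades and Mestre (2020) confirmed this for hierarchical orders.

On the $N\times N$ grid, Christodoulou and Sgouritsa (2017) achieved the ratio $O(\log N/\log\log N)$. The lower bound there is $\Omega((\log N/\log\log N)^{1/6})$, due to Hajiaghayi, Kleinberg and Leighton (2006). For an order on the continuous square, Kravaris (2024) obtained $\Omega(\sqrt{\log n/\log\log n})$, and noted that his proof leaves the grid problem unchanged.

These lower bounds collect backtracks of the order near a straight line. We reuse the idea of counting backtracks, but collect them along curves that bend at every scale.

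**(ii) Area and convexity arguments.** Ordered families of distance functions were used by Burago and Ivanov (2002) and Ivanov (2011) to compare areas of Finsler surfaces. Our potential adapts this idea. Its penalty on the number of functions is motivated by polygonal approximation of convex bodies (Dudley, 1974). The matching construction is analyzed with the traveling salesman theorem of Jones (1990).

### 1.2 Contributions

- *A lower bound with the optimal exponent.* Every order on the grid loses a factor $(\log N)^{2/3-o(1)}$ (Theorem 3.1). Theorem 3.2 certifies that the exponent is sharp.
- *A limit for sorting-based $W_1$ surrogates.* The bound applies to every order on the persistence triangle, even one tuned to the number of points (Corollary 3.3).
- *A method for accumulating backtracks.* A penalized area makes near-optimal transport flows nearly uniform in space, so that they can be spliced together.

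## 2 Preliminaries

This section defines the competitive ratio and relates it to sorted assignments.

### 2.1 Universal orderings

For a planar set $X=\{x_1\prec\dots\prec x_n\}$, let
$$\operatorname{len}_\prec(X)=\sum_{j<n}\|x_{j+1}-x_j\|.$$
Let $\operatorname{tsp}(X)$ be the minimum of this length over all orders of $X$. The *ratio* of $\prec$ is the supremum of $\operatorname{len}_\prec(X)/\operatorname{tsp}(X)$ over finite subsets of its domain with at least two points.

### 2.2 Sorted assignments

**Proposition 2.1.** *The least $C$ for which some increasing code $\iota:X\to[0,1]$ satisfies*
$$\sum_j\|a_j-a'_j\|\le C\sum_j|\iota(a_j)-\iota(a'_j)|$$
*for all sorted lists $(a_j),(a'_j)$ of equal length in $X$ is $\operatorname{len}_\prec(X)$.*

*Proof.* Summing over consecutive singletons gives $C\ge\operatorname{len}_\prec(X)$. Normalized arc length along the sorted path attains this value. ∎

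For augmented diagrams supported in $X$, the left side bounds $W_1$, and the sum on the right is the one-dimensional transport cost. The ratio of $\prec$ is thus the worst factor by which fixing the order weakens this guarantee.

## 3 The optimal exponent for universal orderings

This section states the results and describes the proof. Details are in the appendices.

### 3.1 Main results

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for all large $N$, every linear order on $\{0,\dots,N-1\}^2$ has ratio at least*
$$c\,\frac{(\log N)^{2/3}}{(\log\log N)^{62}}.$$

**Theorem 3.2.** *Some linear order on this grid has ratio $O((\log N)^{2/3}(\log\log N)^4)$.*

The persistence triangle contains a scaled grid of side $\lfloor\sqrt n\rfloor$, which gives the following.

**Corollary 3.3.** *For all large $n$ and every linear order on the persistence triangle, some set $X$ of between $2$ and $n$ off-diagonal points satisfies*
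$$\operatorname{len}_\prec(X)\ge c'\,\frac{(\log n)^{2/3}}{(\log\log n)^{62}}\operatorname{tsp}(X),$$
*where $c'>0$ is absolute.*

### 3.2 Overview

The proof of Theorem 3.1 has three layers. We treat the first coordinate as time and divide the scales into $L$ blocks. Powers of $\log L$ are ignored in this overview.

**(i) Backtracks as discounts.** Suppose the ratio is $D$. A curve earns a discount of $1/D$ per unit time at each scale where the order is not monotone along it. The total discount is bounded, and the discounted costs are close to Monge costs.

**(ii) A bounded potential.** A chain of Kantorovich potentials encloses an area, which increases under refinement. We subtract a penalty for the number of potentials and for the logarithms of the densities between them. In a typical block, the result changes by $O(1/L)$. The level lines between consecutive potentials then form nearly uniform flows. Of any two adjacent flows, one has density at least $L^{-1/3}$, and hence excess cost at most $L^{-2/3}$ per unit mass and time.

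**(iii) A forced backtrack.** The order runs in opposite directions along steeply rising and steeply falling flows. A binary search finds two flows with opposite directions and a common potential. Splicing them creates backtracks worth $1/D$. This cannot exceed their excess cost, so $D\gtrsim L^{2/3}$.

## 4 Limitations

The bounds differ by a power of $\log\log N$, which we have not optimized. They are asymptotic and say little about practical diagram sizes.

The results concern deterministic orders and the constant of Proposition 2.1, in which diagonal projections are charged as ordinary points. They do not affect the $W_2$ bound for the SK distance. The Bertsimas–Grigni conjecture for a single order serving all $n$ is not addressed here.

## 5 Conclusion

Fixing a planar order in advance costs a factor $(\log N)^{2/3+o(1)}$ in the worst case. This identifies the exponent of the universal traveling salesman problem on the grid, and with it the limit of sorting-based guarantees for the linear transport cost. Removing the iterated logarithms is a natural next step.

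# Appendices

## A Proof of Theorem 3.1

Let $L$ be a large integer and choose an integer $\ell$ with $B=2^\ell\in[L^{10},2L^{10})$. Put
$$M=L\ell,\qquad r_m=B^{20(m+1)}\quad(0\le m\le M),\qquad N=Br_M.$$
Suppose that an order on the $N\times N$ grid has ratio at most $D=L^{2/3}\ell^{-60}$. We derive a contradiction. This suffices, since $\log N\asymp L\ell^2$ and a grid contains all smaller grids.

We use the parameters
$$\varepsilon=\frac1{\ell^4D},\qquad \alpha=\frac{\ell^{25}}L,\qquad \omega=\frac{\alpha^{1/3}}\ell,\qquad\theta=\ell^{-10}.$$
They satisfy
$$\ell^6\alpha^{2/3}\le\varepsilon\ell^{-32}.\tag{1}$$
Asymptotic notation refers to $L\to\infty$. From Section A.4 on, constants $C$ may depend on a small absolute constant $\delta$, fixed in Lemma A.11.

### A.1 Windows and backtracks

*Block* $k$, for $0\le k<L$, consists of the levels $b,\dots,b+\ell$, where $b=k\ell$. Its *squares* are the dyadic squares of side $h_k=B^2r_b$. Let $g_k(x)$ be the first grid point in the union of the square containing $x$ and its eight neighbors. The *windows* of the block are the dyadic time intervals with length between $\tau_k=B^3r_b$ and $r_{b+\ell}/B^{10}$.

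A *curve* is a piecewise affine map $\gamma:I\to[0,N]$, with jumps allowed. We write $\operatorname{var}\gamma$ for its total variation, and $g_k(t)=g_k(t,\gamma(t))$.

For a uniform pair $t<t'$ in a window $W$, let $p$ and $q$ be the probabilities of $g_k(t)\prec g_k(t')$ and $g_k(t)\succ g_k(t')$. Then $p+q\ge1-C/B$. Set $\nu(W)=\min(p,q)$. The *sign* of $W$ is $+$ if $p\ge q$, and $-$ otherwise.

**Lemma A.1 (Backtracks add up).** *Every curve satisfies*
$$\sum_{W\subset I}|W|\,\nu(W)\le C\ell^2D\,(|I|+\operatorname{var}\gamma),$$
*where the sum is over the windows of all blocks.*

*Proof.* A block has $O(\ell^2)$ window lengths. It therefore suffices to fix one length $\tau\le|I|$ per block and prove the bound without $\ell^2$.

Index the consecutive windows of length $\tau$ by $j$. We have $\nu_j\le p_j(1-p_{j+1})+(1-p_j)p_{j+1}$, and the difference of these two products telescopes. Hence
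$$\tau\sum_j\nu_j\le2\tau\sum_jp_jq_{j+1}+2\tau+C|I|/B.$$
The last two terms sum to $O(|I|)$ over the blocks.

Take an increasing pair $t_1<t_2$ in window $j$ and a decreasing pair $t_3<t_4$ in window $j+1$. The later of $g_k(t_2),g_k(t_3)$ follows both $g_k(t_1)$ and $g_k(t_4)$. By averaging, we can fix $t_1,t_4$ so that
$$E=\{t\in(t_1,t_4):g_k(t)\succ g_k(t_1),\ g_k(t)\succ g_k(t_4)\}$$
has measure at least $\tau p_jq_{j+1}/4$. Let $X$ consist of the samples $g_k(t_1),g_k(t_4)$ for all $j,k$. Following the curve with short detours gives $\operatorname{tsp}(X)\le C(|I|+\operatorname{var}\gamma)$.

Remove from $E$ the times within $2h_k$ of $t_1$ or $t_4$. Also remove the times $t$ for which $\gamma$ varies by more than $h_k/2$ on $[t-2r_b,t+2r_b]$. The removed measure is $O((|I|+\operatorname{var}\gamma)/B)$ per block.

For a remaining $t$, an edge of the sorted path between the two samples crosses the vertical line at $t$. Both its endpoints precede $g_k(t)$. The samples used at $t$ by any finer block lie in the union of squares defining $g_k(t)$, so they do not precede $g_k(t)$. Different blocks therefore give different edges. Integrating over $t$ bounds the total remaining measure by $2\operatorname{len}_\prec(X)\le 2D\operatorname{tsp}(X)$. ∎

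For $e\in\{\pm e_1,\pm e_2\}$, let $\mathcal C_e$ be the cone of vectors within $45^\circ$ of $e$. Given $R,\xi>0$, a square of block $k$ has *type* $e$ if each of its points $x$ satisfies
$$g_k(x-z)\prec g_k(x)\prec g_k(x+z)$$
for all $z\in\mathcal C_e$ with $\|z\|\le R\tau_k$, outside a set of area $\xi\tau_k^2$.

**Lemma A.2 (Local cones).** *For fixed $R$ there is $\xi=o(1)$ such that a random square of a random block has a type with probability $1-o(1)$.*

*Proof.* Apply Lemma A.1 to lines of a given unit direction $d$, exchanging the coordinates if they are steep. For a random block, a random window of length about $\ell\tau_k$ has $\mathbb E\nu=O(L^{-1/3})$. So, for most $x$, we can orient $d$ so that $g_k(x+\lambda d)$ follows $g_k(x)$ for most $0<\lambda\le4R\tau_k$, and precedes it for most $-4R\tau_k\le\lambda<0$. Here "most" means all but a proportion $o(1)$, uniformly in $d$.

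In particular, $g_k(y)$ lies between $g_k(y-z)$ and $g_k(y+z)$ for most $y$ and most $\|z\|\le2R\tau_k$.

Let $d,d'$ be the two diagonal directions, oriented at $x$. They span some $\mathcal C_e$. The point $x+\lambda d+\lambda'd'$ is the midpoint of $x+2\lambda d$ and $x+2\lambda'd'$. Its value of $g_k$ thus follows $g_k(x)$ for most positive $\lambda,\lambda'$. The opposite cone is symmetric. Moving $x$ within its square changes the exceptional area by $o(\tau_k^2)$. ∎

Fix one type for each square that has one. After exchanging the coordinates if necessary, the type is $\pm e_2$ with probability at least $1/2-o(1)$.

### A.2 Discounted costs

A window $W$ on which $\gamma$ oscillates by at most $\ell|W|$ earns the *reward* $\varepsilon|W|\nu(W)$. For $|I|\le r_m$ and heights $a,c$, define
$$G_m(a,c)=\inf_\gamma\Big(\operatorname{var}\gamma-\sum_{W\subset I,\ |W|\le r_m/B^{10}}\text{reward of }W\Big).$$
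The variation here includes an initial jump from $a$ and a final jump to $c$.

Apply Lemma A.1 inside each maximal rewarded window, where the net displacement is at most $\ell|W|$. This bounds the total reward by $C|I|/\ell+\frac12(\operatorname{var}\gamma-|c-a|)$. Hence
$$|c-a|-C|I|/\ell\le G_m(a,c)\le|c-a|.\tag{2}$$
Moreover, curves within $1$ of the infimum stay within $Cr_m$ of the interval between $a$ and $c$.

Set $w_m=2-m/M$, $S_m=1+w_m$ and
$$\operatorname{ch}(a,c)=\sqrt{|I|^2+(c-a)^2},\qquad K_m=G_m+w_m\operatorname{ch}.$$

**Lemma A.3 (Monge costs).** *There is a smooth cost $F_m$, $S_m$-Lipschitz in each variable, with $\partial_a\partial_cF_m\le0$ and $K_m\le F_m\le K_m+Cr_m$. If $|c-a|\le M^2r_m$, then $F_m\le K_m+Cr_m/B^3$.*

*Proof.* Two curves with oppositely ordered endpoints meet, once their jumps are drawn as segments. Exchanging their tails does not increase the variation, and loses only the rewards of windows containing the meeting time. So $G_m$ satisfies the Monge inequality up to $r_m/B^{10}$.

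On the height grid of mesh $r_m/B^3$, the cost $K_m(a,c)+(c-a)^2/(B^4r_m)$ is therefore Monge. So is
$$\min_{a',c'\text{ in the grid}}\Big(S_m|a-a'|+K_m(a',c')+\frac{(c'-a')^2}{B^4r_m}+S_m|c'-c|\Big),$$
because min-plus products preserve the Monge property. This function dominates the $S_m$-Lipschitz cost $K_m$. Choosing $a'=c'$ nearest to $a$ gives the first upper bound. Choosing $a',c'$ nearest to $a,c$ gives the second. Mollify at scale $1$ and add $6$. ∎

For $|I|=r_m$ and $m\geq1$, the two upper bounds give
$$F_m\le G_m+w_{m-1}\operatorname{ch}.\tag{3}$$
Consequently, $F_m$ is at most the sum of lower-level costs along any subdivision of $I$.

Write $u\sqsubseteq v$ if $v-u$ is nondecreasing on $[0,N]$. For $S_m$-Lipschitz functions, put
$$Tu(c)=\min_a\,[u(a)+F_m(a,c)],\qquad T^*v(a)=\max_c\,[v(c)-F_m(a,c)].$$
Both operators preserve the Lipschitz bound and change values by at most $Cr_m$. We write $u^+=Tu$ and $(v-u)^+=Tv-Tu$.

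The *slack* of $(a,c)$ for $u$ is $F_m(a,c)+u(a)-u^+(c)\ge0$. The *streamline* of $\psi=v-u$ with value $s$ is the pair $(a(s),c(s))$ with $\psi(a(s))=\psi^+(c(s))=s$.

**Lemma A.4 (Order).** *Let $u\sqsubseteq v\sqsubseteq w$.*

1. *The operators $T$ and $T^*$ preserve $\sqsubseteq$. In particular, streamlines are unique for almost every common value $s$.*
2. *There are no $a,c$ with both $(v-u)^+(c)<(v-u)(a)$ and $(w-v)^+(c)>(w-v)(a)$. This also holds for compositions of operators $T$.*
3. *Almost every streamline of $v-u$ has the same slack for $u$ and $v$, and this slack is at most $Cr_m$.*

*Proof.* The least minimizers $a_u(c),a_v(c)$ are nondecreasing in $c$, and $a_v\le a_u$. Almost everywhere, $(Tu)'(c)=\partial_cF_m(a_u(c),c)$. This proves (1) for $T$, and $T^*$ is symmetric.

Using the minimizer for $v$ as a competitor for $u$ and $w$ gives
$$(v-u)^+(c)\ge(v-u)(a_v),\qquad (w-v)^+(c)\le(w-v)(a_v).$$
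The inequalities in (2) would then force both $a_v<a$ and $a_v>a$.

Similarly $(v-u)^+(c)\le(v-u)(a_u)$, so a streamline has $a\in[a_v,a_u]$. Its two slacks agree by definition. We have $F_m=S_m|c-a|+O(r_m)$, and $u(a)+S_m|c-a|$ does not decrease as $a$ moves away from $c$. Compare $a$ with $a_u$ if $a\ge c$, and use $v$ and $a_v$ otherwise. ∎

### A.3 The penalized area

A *cell* of level $m$ is a rectangle $Q=I\times J$, where $|I|=r=r_m$ and $J$ is dyadic of length $Br$. Consider pairs $f=(f^-,f^+)$ of $O(1)$-Lipschitz functions with $\Delta f=f^+-f^-=O(r)$. A function $u$ stands for the pair $(u,Tu)$. With $\bar f=(f^-+f^+)/2$, define the antisymmetric form
$$\langle f,g\rangle=\frac1{|Q|}\int_J(\Delta f\,d\bar g-\Delta g\,d\bar f).$$
Integration by parts gives
$$|Q|\langle f,g\rangle=\int_Jf^+dg^+-\int_Jf^-dg^--[f^-\Delta g]_{\partial J}+O(r^2).\tag{4}$$

Suppose that $g^\pm$ are nondecreasing and $0\sqsubseteq f^+\sqsubseteq g^+$. Substituting $s=g^\pm$ gives
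$$|Q|\langle f,g\rangle=\int_{g^-(J)\cap g^+(J)}\big(f^+(c(s))-f^-(a(s))\big)\,ds+O(r^2).\tag{5}$$
Indeed, the omitted values of $s$ have measure $O(r)$. For them, $f^\pm$ is within $O(r)$ of its value at the adjacent end of $J$, so they cancel the boundary term up to $O(r^2)$.

A *chain* is a sequence $u_0\sqsubseteq\dots\sqsubseteq u_n$ of $S_m$-Lipschitz functions. For $1\le i\le n$, set $\psi_i=u_i-u_{i-1}$. Its *density* $\rho_i$ is its mean slope on $J$. Its *excess* $E_i$ is $|Q|^{-1}$ times the integral of the slack over its streamlines with both ends in $J$.

Add the time-independent pairs $u_{-1}=-3y$ and $u_{n+1}=3y$, and define
$$A(u)=\sum_{i=0}^{n+1}\langle u_{i-1},u_i\rangle=\frac1{|Q|}\sum_{i=0}^n\int_J\Delta u_i\,d(\bar u_{i+1}-\bar u_{i-1}).$$
The last expression shows that $|A|\le C$, independently of $n$. For two sequences of equal length with mean $z=(u+v)/2$, bilinearity gives
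$$A(v)-A(u)=\sum_{i=0}^n\langle v_i-u_i,\,z_{i+1}-z_{i-1}\rangle.\tag{6}$$
The potential is
$$\Psi(Q,u)=A(u)+\ell\sum_{i=1}^n\rho_i-\alpha\sum_{i=1}^n\Big(1+\log\big(1+\rho_i/\alpha^2\big)\Big).$$

To *refine* a chain to a level $m'<m$, cut $I$ into strips of length $r_{m'}$, of which the first and last may be shorter. Apply the level-$m'$ operators $T$ successively. Each cell $Q'\subset Q$ of a full strip inherits a chain. Let $\hat u_i\ge Tu_i$ be the final functions.

**Lemma A.5 (Three operations).** *For $n\le2L$, the following hold up to errors $O(L^{-6})$.*

1. *With $x_i=(\rho_i(Q')+\alpha^2)/(\rho_i+\alpha^2)$ and $\mathbb E$ the mean over $Q'$, refinement gives*
$$\mathbb E\Psi(Q')\ge\Psi(Q)+\frac1{2|Q|}\sum_i\int_J(\hat u_i-Tu_i)\,d(\hat u_{i+1}-\hat u_{i-1})+\alpha\sum_i\mathbb E(\sqrt{x_i}-1)^2.$$
2. *Deleting $u_i$, for $0<i<n$, increases $\Psi$ by at least $\alpha-\chi_i$, where $\chi_i=\langle\psi_i,\psi_i+\psi_{i+1}\rangle\ge0$.*
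3. *For each $i$, some chain with one more function has potential at least $\Psi+E_i/2-\ell\alpha$.*

*Proof.* (1) By (4), areas add over the subcells up to $O(r^2)$ per function. Thus $\mathbb EA(Q')$ is the area of the pairs $(u_i,\hat u_i)$, up to $O(L/B)$. Equations (6) and (4) give the first sum. Also $\mathbb E\rho_i(Q')=\rho_i+O(1/B)$. The second sum follows from $x-1-\log x\ge(\sqrt x-1)^2$.

(2) The area decreases by $\chi_i$, and the penalty by at least $\alpha$. By (5) and Lemma A.4(2), $\chi_i\ge-O(1/B)$.

(3) Write $u=u_{i-1}$, $w=u_i$ and $\psi=w-u$. Let $a_*(c)$ be the least $a\ge a_w(c)$ with $\psi(a)=\psi^+(c)$. It is nondecreasing in $c$ and at most $a_u(c)$. Define $v^+$ by
$$(v^+)'(c)=\partial_cF_m(a_*(c),c).$$
Then $u^+\sqsubseteq v^+\sqsubseteq w^+$. By the Monge property, $c$ maximizes $v^+-F_m(a_*(c),\cdot)$. Therefore $v=T^*v^+$ satisfies $Tv=v^+$, and the streamlines of $\psi$ have zero slack for $v$.

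The new chain consists of $v$ and the functions $\tilde u_j=T^*Tu_j$. These satisfy $\tilde u_j\le u_j$ and $T\tilde u_j=Tu_j$. Compare it by (6) with the old chain in which $u$ is repeated. By (4), each term other than that of $v$ is at least $-O(1/B)$. The term of $v$ is
$$\tfrac12\langle v-u,\psi\rangle+\tfrac12\langle v-\tilde u,\tilde w-\tilde u\rangle+\tfrac12\langle\tilde u-u,\tilde w-\tilde u\rangle.$$
Up to $O(1/B)$, the first summand is $E_i/2$ by (5), the second is nonnegative by part (2), and the third is nonnegative by (4). Finally, one density is split and the others change by $O(1/B)$, so the penalty grows by at most $\ell\alpha$. ∎

**Choice of a cell.** For a level-$k\ell$ cell with dyadic $I$, let $\Psi^*$ be the supremum of $\Psi$ over chains with $n\le2(L-k)$. It lies in $[-C,C\ell]$. These cells are the *bottom cells* of block $k$ and the *top cells* of block $k-1$.

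For a cell $Q$ made of bottom cells, the *deficit* of a chain is the mean of $\Psi^*$ over those bottom cells, minus $\Psi(Q,u)$. By Lemma A.5(1), it is at least $-O(L^{-6})$ when $n\le2(L-k)$. Under refinement, its mean increases by at most $O(L^{-6})$.

Give each top cell a chain within $1/L$ of its own supremum. The mean deficits telescope over the blocks, so their average is $O(\ell/L)$. Together with Lemma A.2, this gives a block and a top cell $Q^*$ such that:

- the deficit is at most $\ell^2/L$;
- all but a proportion $o(1)$ of the squares in $Q^*$ have a type;
- at least a quarter of them have type $\pm e_2$.

We fix this block. Appending the functions $\pm S_my$ to the chain changes the area and the penalty by $O(1)$. The middle term of $\Psi$ therefore forces
$$\sum_i\rho_i(Q^*)\ge2S_m-O(1/\ell),\qquad m=b+\ell.\tag{7}$$

The *children* of a level-$m$ cell are its subcells in a refinement to level $m-1$. Their strips are shifted by an *offset* in $r_b\mathbb Z\cap[0,r_{m-1})$. A random child is obtained by choosing the offset and then the child uniformly.

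Call a cell *stable* if it is $Q^*$ or a descendant of $Q^*$, has level at least $b+2$, and has deficit at most $\theta^2\alpha=\ell^5/L$. Refine a stable cell either to its children or directly to the bottom. Lemma A.5 gives
$$\mathbb E|\rho_i(Q')-\rho_i|\le C\theta(\rho_i+\alpha^2),\qquad \int_J(\hat u_i-Tu_i)\,d(\hat u_{i+1}-\hat u_{i-1})\le\alpha|Q|,\tag{8}$$
$$E_i\le C\ell\alpha,\qquad\mathbb EE_i(Q')\le C\ell\alpha.\tag{9}$$

### A.4 Flows in a stable cell

Let $Q$ be stable, of level $m$. A subscript $t\in r_b\mathbb Z$ refers to its direct refinement to the bottom. An index $i$ is *heavy* if $\rho_i\ge\omega$. It is *central* if both $\sum_{j\le i}\rho_j$ and $\sum_{j\ge i}\rho_j$ are at least $\delta/2$.

**Barriers.** Let $i$ be central and $Br_b\le\tau\le r_m$. Put $V=C_0/\delta$ with $C_0$ a large absolute constant. An interval $[y,y+V\tau]$ is a *barrier* at time $t$ if both $(u_n-u_{i-1})_t$ and $(u_i-u_0)_t$ increase on it by at least $\delta V\tau/8$. These functions change by $O(\tau)$ in time $2\tau$, with an absolute constant. Lemma A.4(2), applied to $(u_{i-1},u_i,u_n)$ and $(u_0,u_{i-1},u_i)$, then gives
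$$\psi_{i,t'}(y)\le\psi_{i,t''}(y+V\tau)\qquad\text{for }|t'-t|,|t''-t|\le2\tau.$$
So streamlines of $\psi_i$ do not cross the barrier during this time. For $\tau=r_m$, the same holds for the one-step pair $(\psi_i,\psi_i^+)$.

A bottom cell with corner $(t,y)$ is *$\tau$-guarded* for $i$ if $[y+jV\tau,y+(j+1)V\tau]$ is a barrier inside $J$ for all $-10\le j<10$. By (8) and Markov's inequality, all but a proportion $O(\theta)$ of the bottom cells are $\tau$-guarded.

**Paths and flows.** A *path* is a sequence of heights $y_t\in J$ at the bottom times. We fill each step with a curve within $1$ of optimal for $G_b$. The path's slack for $u$ is
$$\sum_tF_b(y_t,y_{t+r_b})+u(y_{\rm first})-Tu(y_{\rm last})\ge0.$$
Its slacks on the full child strips, for the refined function, are nonnegative. They sum to at most this slack plus $O(r_{m-1})$.

A pair $(\gamma,t)$ is *tame* if $\gamma$ oscillates by at most $4V\tau$ on $[t-\tau,t+\tau]\cap I$ for all dyadic $\tau\in[Br_b,r_m]$. Its *sign* is that of the window of length $\tau_k$ containing $t$. Its *location* is the bottom cell of the last vertex before $t$. Windows overhanging $I$ affect a proportion $O(1/B)$ of the times and are included in the errors.

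A *flow* is a finite measure $\pi$ on paths. It is *$\eta$-regular* if, under $\pi\otimes dt/|I|$, the location is within $\eta$ of uniform in total variation, and the untame pairs have measure at most $\eta$. It is *cheap* for $u$ if its integrated slack is at most $\ell^6\alpha^{2/3}r_m$.

The *native paths* of $i$ are given by $\psi_{i,t}(y_t)=s$. We use the values $s\in\psi_i(J)$ at distance at least $Cr_m$ from its ends, so that these paths stay in $J$. The *native flow* gives them the measure $ds/(\rho_i|J|)$.

**Lemma A.6 (Native flows).** *The slack of the native paths of $i$, integrated against $ds$, is at most $C\ell\alpha|Q|$ for both $u_{i-1}$ and $u_i$. If $i$ is central and $\rho_i\ge\alpha^2$, its native flow is $O(\ell^{-8})$-regular.*

*Proof.* The slack for $u_j$ is the sum of the slacks of the steps, plus $\hat u_j-Tu_j$ at the endpoint. The endpoint term is bounded by (8), and the steps within one bottom cell by (9). The steps crossing a given cell boundary have measure $O(r_b)$, and slack $O(r_b)$ by Lemma A.4(3). They contribute $O(|Q|/B)$ in total.

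By (8), the location is within $O(\theta)$ of uniform. A pair whose location is guarded at all $O(\ell^2)$ dyadic scales is tame. ∎

**Lemma A.7 (Splicing).** *Let $\ell^{-8}\le\eta\le\ell^{-4}$, and let $\pi$ be $\eta$-regular and cheap for some $u$. For each offset, the children have signs $\sigma(Q')$ with the following property. Outside measure $O(\eta)$, the sign of $(\gamma,t)$ is that of the child containing its location, and its window of length $\tau_k$ has $\nu\le\eta^3$.*

*Proof.* Normalize $\pi$. The costs $F_b$ contain no reward from the present block. By (3), the rewards a path earns from this block in $G_m$ are therefore at most its slack plus $r_m/r_b$. By (1), their mean is at most $2\varepsilon\eta^4r_m$.

So, outside measure $O(\eta)$, the pair $(\gamma,t)$ is tame and all windows containing $t$ with lengths from $\tau_k$ to $r_m/B^{10}$ have $\nu\le\eta^3$. Passing to a half window multiplies $p$ and $q$ by at most $4$. Hence all these windows have the same sign.

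Let $W_1,W_2,\dots$ be the windows of length $r_m/B^{10}$. Choose $t_j$ uniformly among the starting times of child strips in $W_j$. Draw $\gamma_0$ from $\pi$. Then draw $\gamma_j$ from $\pi$, conditioned to lie in the same child as $\gamma_{j-1}$ at time $t_j$. Form the curve that switches from $\gamma_{j-1}$ to $\gamma_j$ at $t_j$.

Each $\gamma_j$ has law $\pi$, and the jumps total at most $r_m/B^9$. The spliced curve thus has the same endpoint laws and the same mean step costs as $\pi$. Its mean reward from this block is again at most $2\varepsilon\eta^4r_m$.

Suppose that $\gamma_{j-1}$ and $\gamma_j$ have opposite signs on $W_j$, and that both have $\nu\le\eta^3$ and oscillation at most $4V|W_j|$ there. Suppose also that $t_j$ is at least $\eta|W_j|$ from both ends. Then the spliced window is rewarded and has $\nu\ge\eta^2/2$. For random $j$, this event has probability $O(\eta^2)$.

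Therefore two conditionally independent paths entering the same child have different signs with probability $O(\eta)$. Take $\sigma(Q')$ to be the majority sign. By regularity, a path changes child within a strip with probability $O(\eta)$. ∎

Two pairs $(a,c)$ and $(a',c')$ on a strip of length $r$ *cross closely* if $(a-a')(c-c')\le0$ and all four heights lie in an interval of length $20Vr$.

**Lemma A.8 (Crossings).** *Fix $u$ on a strip of length $r=r_{m'}$, with $m'>b$, and fix $H>0$ and $\beta\ge1/B$. Let $\pi$ be a measure on pairs of slack at most $\beta r$, whose marginals give mass at most $2Br_b/H$ to each bottom height interval. Let $\pi'$ have mass at most $\rho H$ and integrated slack at most $\kappa rH$. Then close crossings have $\pi\otimes\pi'$-measure at most*
$$Cr\sqrt{\rho(\kappa+\rho\beta)}.$$

*Proof.* The two uncrossed pairs have nonnegative slack. The function $\sqrt{r^2+z^2}$ has second derivative at least $1/(Cr)$ in the relevant range. By Lemma A.3 and the approximate Monge inequality for $G_{m'}$, the slacks $e,e'$ of a close crossing satisfy
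$$e+e'\ge\frac{|a-a'|\,|c-c'|}{Cr}-\frac{Cr}{B^3}.$$
So one of the two distances is at most $\lambda=C\sqrt{r(e'+\beta r)}$. For fixed $(a',c')$, this has $\pi$-measure $O(\lambda/H)$. Integrate and apply Cauchy–Schwarz. ∎

The change of $\psi_i$ along a pair $(a,c)$ equals the measure of the streamlines crossing it, provided that barriers enclose the pair. If the pair lies within $5Vr$ of an $r$-guarded cell, this applies and all these crossings are close.

**Lemma A.9 (Heavy indices).** *If $i$ and $i+1$ are central, one of them is heavy.*

*Proof.* Suppose that $\rho=\max(\rho_i,\rho_{i+1})<\omega$. We show that $\chi_i\le\alpha/2$ on a fixed proportion of the bottom cells. By Lemma A.5(2), their mean deficit is then $\Omega(\alpha)$, which contradicts stability. If $\rho<\alpha^2$, the claim follows from (5), which gives $\mathbb E\chi_i=O(\alpha^2)$.

Otherwise, take the native flow of the denser index and a random child strip, of length $r=r_{m-1}$. Keep the paths that:

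- have slack at most $\beta r$ on this strip for the refined $u_i$, where $\beta=C\ell\alpha/\rho$;
- start and end in bottom intervals of at most twice the uniform mass;
- start in a cell that is $r$-guarded for both indices.

By Lemma A.6 and (8), their expected mass is at least $0.9$.

Along a kept path, one of $\psi_{i,t},\psi_{i+1,t}$ is constant. Apply Lemma A.8 with $H=|J|$ and with $\pi'$ the native paths of the other index, weighted by $ds$. Average over the strip using Lemma A.6. The other function changes by $O(r\sqrt{\ell\alpha\rho})$ in mean. Its omitted values have measure $O(r_m)$ and contribute only $O(r/B)$. So, with probability at least $3/4$, this change is at most
$$x=Cr\sqrt{\ell\alpha\rho}.$$

Put $\zeta_t=\psi_{i,t}+\psi_{i+1,t}$ and write $\psi_{i,t}=\Phi_t(\zeta_t)$. The function $\Phi_t(s)$ is nondecreasing and $1$-Lipschitz in $s$. By Lemma A.4(2), it is nondecreasing in $t$. Its increase $Z(s)$ over the strip is $1$-Lipschitz. We discard the $O(r_m)$ extreme values of $s$, a negligible proportion.

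A path as above, starting at the value $s$ of $\zeta$, gives $Z(s)\le2x$. The denser index carries at least half of $d\zeta$. Hence $Z\le2x$ for at least a third of the pairs (strip, $s$).

Cut the $s$-axis into intervals of length $x$, and retain those containing such a value. On them, $Z\le3x$. Consider the bottom cells whose range of $\zeta$ lies in a retained interval. A range has length $O(Br_b)=o(x)$, so these cells carry at least a quarter of $d\zeta$ on average. By (8), they form at least a fifth of all cells. By (5) and telescoping in $t$, they contribute at most
$$Cx\rho/r+O(1/B)=O(\sqrt{\ell\alpha}\,\omega^{3/2})=O(\alpha/\ell)$$
to the mean of $\chi_i$. Markov's inequality proves the claim. ∎

To *restrict* a flow to a descendant $I'\times J'$, keep the paths whose vertices stay in $J'$ during $I'$, cut them to $I'$, and multiply the measure by $|J|/|J'|$.

**Lemma A.10 (Restriction).** *Restrict an $\eta$-regular flow, with $1/B\le\eta\le1$, to a random descendant of a given level at least $b+2$. In expectation, the restriction is $O(\eta)$-regular, and its endpoint marginals on bottom intervals are within $O(\eta)$ of uniform. Its expected slack per unit time is at most twice the original, plus $O(1/B)$.*

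*Proof.* The two ends of the random strip, and a random time in it, are uniform bottom times up to $O(1/B)$. A path that is tame at that time leaves its height interval only if it is within $4V|I'|$ of an end of that interval. The discarded mass is therefore $O(\eta)$, and the first assertions follow by averaging. The slack bound follows by adding slacks over child strips at each generation. ∎

### A.5 The forced backtrack

In $Q^*$, consider the indices $i$ with both $\sum_{j\le i}\rho_j\ge\delta$ and $\sum_{j\ge i}\rho_j\ge\delta$. Let $p+1$ and $q$ be the first and last heavy ones. By (7) and Lemma A.9, they exist. Moreover, $u_p$ has mean slope at most $-S_b+2\delta$, and $u_q$ has mean slope at least $S_b-2\delta$.

The native flows of $p+1$ and $q$ are cheap for $u_p$ and $u_q$ respectively. Let $\sigma_p,\sigma_q$ be their signs from Lemma A.7.

**Lemma A.11 (Opposite ends).** *If $\delta$ is small enough, then $\sigma_p\ne\sigma_q$ on a random child of $Q^*$ with probability at least $1/5$.*

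*Proof.* Draw a path from the flow of $q$, a window of length $\tau_k$, and two uniform times in it. Round them to bottom times $t<t'$, with heights $a,c$. Put $\tau=t'-t$ and $z=c-a$. Outside probability $2\delta+o(1)$, we have $\tau\ge\delta\tau_k$, the path is tame at both times, and the slacks of the steps between them sum to $o(\tau)$.

Let $f(z)=|z|+w_b\sqrt{\tau^2+z^2}$. By (2), this part of the path costs at least $f(z)-o(\tau)$. The straight path from $a$ to $c+\tau$ costs at most $f(z+\tau)+o(\tau)$. If $z\le3\tau$, it follows that
$$u_{q,t'}(c+\tau)-u_{q,t'}(c)\le f(z+\tau)-f(z)+o(\tau)\le(S_b-1/50)\,\tau.$$
But $S_b-\partial_yu_{q,t'}$ is nonnegative with mean at most $2\delta+o(1)$, and the flow is regular. Hence the chord between the two original points has slope at least $2$ outside probability $C_1\delta+o(1)$, where $C_1$ is absolute.

Call these points $x,x'$, in the order drawn, and use Lemma A.2 with $R=10V$. Suppose that $x$ has type $e_2$, that $x'$ has a type, and that $x'$ is above $x$. A disc of radius $\delta\tau_k/10$ around $x'$ lies in $x+\mathcal C_{e_2}$, so almost all of it follows $x$ under $g_k$. A fixed proportion of it precedes $x'$. Thus $g_k(x)\prec g_k(x')$. The other cases are symmetric.

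By Lemma A.7, this comparison agrees with $\sigma_q$ with probability $1-o(1)$. By regularity, type $\pm e_2$ therefore implies $\sigma_q=\pm$ outside a proportion $C_1\delta+o(1)$ of $Q^*$. The same argument for the falling flow gives $\sigma_p=\mp$. These types cover a quarter of $Q^*$, so $\delta=1/(100C_1)$ suffices. ∎

**Completion of the proof.** Descend from $Q^*$ through random children. We maintain indices $p<q$ and two flows with opposite assigned signs, attached to $u_p$ and $u_q$. Lemma A.11 starts this process with probability at least $1/5$.

While $q-p>1$, let $j=\lfloor(p+q)/2\rfloor$. In the current cell, Lemma A.9 gives a heavy index among $j,j+1$. Its native flow is cheap for $u_j$. Pass to a random child, and assign this flow its sign from Lemma A.7. Replace by $j$ whichever of $p,q$ has the same sign. Since $n\le2L$, the search ends within $\ell/5$ generations.

This requires the cells to be stable and the indices to remain central. The expected deficit stays below $2\ell^2/L$, so stability fails with probability $O(\ell^{-2})$. By (8), the expected total drift of $(\rho_i)$ in $\ell^1$ before such a failure is $O(\ell\theta)$. So centrality fails with probability $o(1)$.

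There are $O(\ell^2)$ pairs consisting of a flow we create and a later generation. Apply Lemmas A.6, A.7 and A.10 to each pair, together with Markov's inequality at factor $\ell^3$. With positive probability, we reach a stable cell with $q=p+1$ and two restricted flows $\pi_p,\pi_q$ such that:

- both are $O(\ell^{-5})$-regular, with endpoint marginals within $O(\ell^{-5})$ of uniform;
- they have opposite constant signs outside measure $O(\ell^{-5})$;
- their slacks for $u_p$ and $u_q$ respectively are $O(\ell^5\alpha^{2/3})$ per unit time.

*If $q$ is heavy in this cell,* its native flow is cheap for both $u_p$ and $u_q$. Apply Lemma A.7 to its average with $\pi_p$, and then to its average with $\pi_q$. All these flows have nearly uniform locations. The native flow thus has each of the two opposite signs with probability $1-o(1)$, which is impossible.

*If $q$ is not heavy,* put $\beta=\ell^{10}\alpha^{2/3}$ and let $r$ be the length of the cell. Remove from $\pi_p$ the paths with slack above $\beta r$, or with an endpoint in an interval of more than twice the uniform mass. Also remove those that are at no time both tame and located in an $r$-guarded cell for $q$. The removed mass is $O(\ell^{-5})$.

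Apply Lemma A.8 to the remaining paths and the one-step streamlines of $\psi_q$, using (9). The mean absolute change of $\psi_q=u_q-u_p$ along these paths is at most
$$Cr\sqrt{\omega(\ell\alpha+\omega\beta)}=O(\ell^4\alpha^{2/3}r).$$
The remaining flow is therefore cheap for $u_q$. Lemma A.7, applied to its average with $\pi_q$, gives almost every child both signs. This contradiction proves Theorem 3.1. ∎

## B Proof of Theorem 3.2

The notation is independent of Appendix A. We use two published facts about a compact connected planar set $\Gamma$ of length $T$.

- It lies in a compact connected set of length $O(T)$ in which any two points $x,y$ are joined by a path of length $O(\|x-y\|)$ (Jones, 1990; Azzam and Schul, 2012).
- Fix a dilation factor, and write $\hat P$ for the dilate of a dyadic square $P$ of side $s_P$. If $\beta_Ps_P$ is the width of the thinnest strip containing $\Gamma\cap\hat P$, then $\sum_P\beta_P^2s_P=O(T)$ (Jones, 1990).

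**The order.** Put
$$\lambda=\lceil\log_2N\rceil,\qquad \vartheta=\pi/\lceil\lambda^{1/3}\rceil,\qquad J=\lceil4\log_2\lambda\rceil,\qquad n_k=(\cos k\vartheta,\sin k\vartheta).$$
Order the plane lexicographically by the digits $\lfloor2^{-k}\langle x,n_k\rangle\rfloor$, for $k=3\lambda,3\lambda-1,\dots$.

The *$k$-lines* are the discontinuity lines of digit $k$. A *$k$-tile* is a class of points sharing all digits of index at least $k$. It is an interval of the order, of diameter $O(2^k/\vartheta)$ for $k<3\lambda$. Parallel families of lines are nested, so a disc of radius $2^k$ meets $O(1/\vartheta)$ lines of index at least $k$.

Given a grid set $X$, choose $\Gamma\supset X$ as in the first fact, of length $T=O(\operatorname{tsp}(X))$. Add $O(T)$ points to make $X$ $1$-dense in $\Gamma$. This does not shorten the sorted path. Edges of bounded length cost $O(T)$, which leaves $O(\lambda)$ dyadic lengths.

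For a square $P$ of side $2^j$, let $d_P$ be the direction of its strip and put $\psi_P=|\langle d_P,n_j\rangle|$. Define
$$h(x)=\big(1+(x/J\vartheta)^2\big)^{-1/2},\qquad w_P=\beta_P^2/\vartheta^2+h(\psi_P)\,\mathbf 1_{\beta_P\le\vartheta}.$$

**Alignment is rare.** We claim that
$$\sum_Pw_Ps_P\le C(\vartheta^{-2}+J^2\vartheta\lambda)\,T,\tag{10}$$
where $P$ meets $\Gamma$ and $1\le s_P\le\operatorname{diam}\Gamma$. The first term of $w_P$ is covered by Jones's theorem.

Traverse $\Gamma$ by a curve of length $O(T)$ between two farthest points. Inscribe nested polygons $\Pi_k$ whose sides and subtended arcs have diameter comparable to $2^k$. They are obtained by greedy subdivision, merging a short last side with its predecessor. Put $H_k(v)=\|v\|\,h(\langle v/\|v\|,n_k\rangle)$, and let $H_k(\Pi)$ be its sum over the sides of $\Pi$. Each $\hat P$ contains a side at its own scale, so the second terms sum to at most $C\sum_kH_k(\Pi_k)$.

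Group the indices into periods of length $\pi/\vartheta$. Over a period, $\sum_kH_k(v)\le CJ^2\|v\|$, and the absolute second angular derivatives sum to $O(\vartheta^{-2})$ on the unit circle. Every partial sum thus becomes convex after adding $C\vartheta^{-2}\|v\|$. Refining a polygon therefore decreases a partial sum by at most $C\vartheta^{-2}$ times the increase in length. By summation by parts, a period contributes at most $CJ^2T$ plus $C\vartheta^{-2}$ times its increase in length. This proves (10).

**Counting edges.** Assign an edge of length in $[s,2s)$, with $s=2^j$, to the square $P$ of side $s$ containing its first endpoint. It leaves its tile of width about $\vartheta s/C$, and each tile is left at most once. If $p$ lines of that index or higher meet the strip of $P$ inside $\hat P$, then $P$ receives $O((1+p)^2)$ edges. Always $p=O(1/\vartheta)$. The $J$ largest scales thus cost $O(J\vartheta^{-2}T)$.

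At the other scales, call a line or tile *coarse* if its index is at least $j+J$. Cover $\Gamma$ by $O(T2^{-j-J})$ discs of radius $2^{j+J}$. Each disc meets $O(\vartheta^{-2})$ tiles of index $j+J$. It contains $O(\vartheta^{-4})$ squares whose dilate meets two coarse lines. Edges between coarse tiles, and edges in such squares, therefore cost $O(\lambda\vartheta^{-6}2^{-J}T)=O(T)$ in total. Two cases remain, for a large constant $C_2$.

*Case 1: $\psi_P\le C_2(\beta_P+J\vartheta)$.* Here $p=O(J+\beta_P/\vartheta)$, so $P$ receives $O(J^2w_P)$ edges.

*Case 2: $\psi_P>C_2(\beta_P+J\vartheta)$.* Orient $d_P$ so that $\langle d_P,n_j\rangle>0$. Moving at least $s/10$ along $d_P$ within the strip increases $\langle\cdot,n_k\rangle$ by at least $\vartheta s$ for all $|k-j|\le J$. Within one tile of index $j+J$, this is a move forward in the order.

The short path in $\Gamma$ between the edge's endpoints supplies a point of $X$ near its midpoint. Since the endpoints are consecutive, that point lies in another coarse tile. Hence the edge runs at angle $O(\beta_P)$ along a coarse line $\mathcal L$. We classify these edges by $\mathcal L$ and by whether they lie on it or on one of its sides.

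Within a class, the middle thirds of the projections onto $\mathcal L$ are disjoint. Otherwise, monotonicity at the scale of the longer edge would give two edges $xy$ and $x'y'$ with $x'\prec y$ and $x\prec y'$, which forces them to coincide.

Let $k$ be the largest index of $\mathcal L$. The $O(1/\vartheta)$ lines with $2^k>\operatorname{diam}\Gamma$ contribute $O(T)$ each. For the others, consider a square $P'$ of side $2^k$ meeting $\Gamma$. The edges in question project to points of $\mathcal L$ within $O(2^{k-J})$ of $\Gamma$. Their total length in $P'$ is therefore at most
$$C2^k\min\big(1,(\beta_{P'}+\vartheta)/\psi_{P'}\big)\le Cw_{P'}s_{P'}.$$
Only $O(1)$ $k$-lines pass near $P'$.

Adding the cases and applying (10) gives
$$\operatorname{len}_\prec(X)\le CJ^2(\vartheta^{-2}+J^2\vartheta\lambda)\,T=O(\lambda^{2/3}\log^4\lambda)\operatorname{tsp}(X).\qquad∎$$
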